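# Subtract the Disaster, Then Protect the Rest

Claude

*Autonomous unpublished manuscript*

### An ETH-Optimal Approximation of Finite-Support Wasserstein Regret with Transportation Recourse

**Abstract.** A planner who places capacity before demand is known may want the design of least worst-case regret. Standard distributionally robust optimization (DRO) minimizes worst-case cost instead, and its answer depends on which unavoidable costs are counted. We give a way of counting that carries a regret guarantee. Consider a Wasserstein ball of radius $\rho$ on a finite state set of diameter $D>\rho$. From the cost in each state, subtract a reference computed from a reweighted sample-average problem. Standard DRO then returns a design whose worst-case regret is at most $1+D/\rho$ times the minimum, for any compact design set and continuous costs. For transportation recourse with a polyhedral design set and linear capacity costs, the procedure takes polynomial time. Under the randomized Exponential Time Hypothesis (ETH), its factor is the exact polynomial-time threshold for that model. For every fixed rational $D/\rho>1$, any smaller constant factor needs time exponential in the number of posts, even if only demand is uncertain. Under the same hypothesis, no polynomial-time test can tell whether the regret-to-premium ratio of a sample-average design is near zero or at least one.

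## 1 Introduction

An agency that stations vehicles ahead of a storm will receive a bill with two parts. One part is caused by the storm and would have arrived under any plan. The other is caused by having put the vehicles in the wrong places. Only the second should guide the plan, but the operating record does not show where one part ends and the other begins.

Sanabria (2026) demonstrates how much depends on that boundary. A cost shared by all designs can redirect standard DRO toward a design with arbitrarily larger regret. So can a change in the reference against which recourse costs are reported. Distributionally robust regret optimization (DRRO) avoids both effects, but evaluating even one design calls for a search over laws and competing designs together. Sanabria therefore develops tests for deciding whether the regret model is worth solving, and notes that the ratio they bound does not measure the improvement a solve would bring.

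Two questions follow. If a bad cost reference can ruin DRO, can a good one be computed from the data? And how much better could any efficient method do? We answer both for the finite-support Wasserstein model. Let $D$ be the diameter of the support, let $0<\rho<D$ be the radius, and assign to each state $\xi$ the reference

$$
A(\xi)=\min_{z}\Big\{C(z,\xi)+\Big(\frac D\rho-1\Big)R(z;\hat p)\Big\}.
\tag{1}
$$

Here $C(z,\xi)$ is the cost of design $z$ in that state, and $R(z;\hat p)$ is its regret under the empirical law. The reference is the best cost available in hindsight, after charging the hindsight design for its losses in ordinary operation. DRO applied to $C-A$ is within a factor $1+D/\rho$ of the least worst-case regret. Under randomized ETH, no polynomial-time method guarantees a smaller constant at any fixed rational value of $D/\rho$.

### 1.1 Contributions

- **A cost reference with a regret guarantee.** On a finite support, a design's optimality gap in the adjusted DRO problem equals its worst-case regret, up to $1+D/\rho$ times the optimal regret (Theorem 1 and Corollary 2). Convexity is not needed, so integer fleets and opening decisions are covered. The computation is polynomial for the linear instances of Section 2.

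- **The exact threshold.** Under randomized ETH, for fixed rational $D/\rho>1$ and $\varepsilon>0$, the factor $1+D/\rho-\varepsilon$ needs time exponential in the number $m$ of posts (Theorem 3). With an unrestricted radius, polynomial time cannot achieve even $m/(\log_2 m)^{11}$. The hard instances are explicit transportation models on which standard DRO is a linear program.

- **A limit on screening.** Under the same hypothesis, no polynomial-time test separates sample-average designs with regret-to-premium ratio at most a fixed $\varepsilon\in(0,1)$ from those with ratio at least one (Corollary 4).

### 1.2 Related literature

*Regret and distributional robustness.* Our comparator knows the law but not the realized state, as in Agarwal and Zhang (2022) and Cho and Yang (2024). Fiechtner and Blanchet (2025) prove that evaluating Wasserstein regret is NP-hard for max-affine losses, and give convex relaxations with additive error bounds. Nietert and Kuhn (2026) obtain an exact convex reformulation for least squares. Our results concern multiplicative guarantees for *finding* a design. The positioning model, the role of the cost reference, and the regret-to-premium ratio are taken from Sanabria (2026).

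*Approximating minimax regret.* For linear costs in intervals, regret is NP-hard to evaluate (Averbakh and Lebedev, 2005), yet the midpoint solution is a 2-approximation (Kasperski and Zieliński, 2006; Conde, 2010). Hardness of evaluation therefore leaves approximability open. In that interval model, Kasperski and Zieliński (2026) prove lower bounds of about $1.029$ for linear programs and $4/3$ for assignment, assuming the Unique Games Conjecture. Our threshold concerns a different uncertainty set and does not close those gaps.

*Cost references and contamination.* Group-specific baselines are subtracted from DRO losses by Oren et al. (2019) and studied by Słowik and Bottou (2022). Reoptimizing after mixing a scenario into the nominal law is the contamination technique of Dupačová (1996). We use the resulting values as a statewise baseline and set the contamination level by the radius.

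*Proof checking.* The lower bound adapts four existing ideas: constant-rate encodings from algebraic curves (Ben-Sasson et al., 2016), tests of interleaved codes by linear combinations (Ames et al., 2017), decoding from a few fixed answers (Impagliazzo et al., 2010), and list recovery (Guruswami and Indyk, 2001). We prove the versions needed here.

## 2 The Positioning Model

### 2.1 Costs and ambiguity

A design $y$ assigns capacity $y_i$ to each of $m$ posts and belongs to a nonempty compact set $\mathcal Y\subset\mathbb R^m_+$. A state $\xi=(d,t)$ specifies regional demands and travel times. Given the state, flows $f$ and shortages $u$ solve

$$
Q(y;\xi)=\min_{f,u\ge0}\Big\{\sum_{i,j}\ell_{ij}(t_{ij})f_{ij}+\sum_j\pi_ju_j:\ \sum_if_{ij}+u_j=d_j,\ \ \sum_ja_{ij}(t_{ij})f_{ij}\le y_i\Big\},
$$

where $\ell_{ij}\ge0$ and $a_{ij},\pi_j>0$. Total cost is $C(y,\xi)=F(y)+Q(y;\xi)$. There are $S$ listed states, and $c_y(s)$ is the cost of $y$ in state $s$.

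The ball $\mathcal U_\rho$ consists of the laws on these states that can be reached from the empirical law $\hat p$ at transport cost at most $\rho$, under a ground metric $\operatorname{dist}$. Write $D$ and $D_{\min}$ for the largest and smallest distances between distinct states.

### 2.2 Regret and its approximation

For a law $p$ and a compact set $\mathcal U$ of laws, define

$$
C^*(p)=\min_{z\in\mathcal Y}p^\top c_z,\qquad R(y;p)=p^\top c_y-C^*(p),
$$

$$
\Omega(y)=\max_{p\in\mathcal U}R(y;p),\qquad V=\min_{y\in\mathcal Y}\Omega(y).
$$

A design is a *$\kappa$-approximation* if $\Omega(y)\le\kappa V$. A sample-average (SAA) design minimizes $\hat p^\top c_y$. The worst-case premium is $\Pi(y)=\max_{p\in\mathcal U}(p-\hat p)^\top c_y$. When it is positive, the regret-to-premium ratio is $\omega(y)=\Omega(y)/\Pi(y)$.

An instance is *linear* if $\mathcal U=\mathcal U_\rho$, the design set is a polytope given by inequalities, $F$ is linear, and all data are rational. The input lists every state, and $\mathcal N$ denotes its length. On a linear instance, SAA, standard DRO, and the worst-case comparison of two given designs can each be solved by linear programming.

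## 3 The Cost Reference and What It Guarantees

### 3.1 Pricing a state

Fix $r\in(0,1]$, and let $p^s=(1-r)\hat p+r\delta_s$ be the empirical law with a share $r$ of its mass reassigned to state $s$. Define

$$
A_s=\frac{C^*(p^s)-(1-r)C^*(\hat p)}{r}=\min_{z\in\mathcal Y}\Big\{c_z(s)+\frac{1-r}{r}R(z;\hat p)\Big\}.
\tag{2}
$$

This number lies between the hindsight optimum $\min_zc_z(s)$ and the cost of an SAA design in state $s$. The *adjusted DRO problem* is

$$
J^*=\min_{y\in\mathcal Y}J(y),\qquad J(y)=\max_{p\in\mathcal U}p^\top(c_y-A).
\tag{3}
$$

It differs from standard DRO by one constant per state.

**Theorem 1 (Adjusted cost tracks regret).** *Let $\mathcal Y$ be compact and let each $c_y(s)$ be any continuous function of $y$. Let $\mathcal U$ be a compact set of laws containing $p^1,\dots,p^S$, with total-variation diameter $\sigma=\max_{p,p'\in\mathcal U}\frac12\|p-p'\|_1$.*

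*(i) **Common costs disappear.** Adding a decision-independent cost to each state leaves $J$ unchanged.*

*(ii) **Regret controls the remaining variation.** For every design $y$,*
$$
\max_s\,(c_y(s)-A_s)-\min_s\,(c_y(s)-A_s)\le \Omega(y)/r.
$$

*(iii) **The optimality gap estimates regret.** For every design $y$,*
$$
J(y)-J^*\ \le\ \Omega(y)\ \le\ J(y)-J^*+\Big(1+\frac\sigma r\Big)V.
$$

Part (ii) explains the result. We would like to measure costs against a regret-optimal design, which we do not know. But that design is nearly optimal under every $p^s$. The values $C^*(p^s)$ therefore reveal its cost in every state to within $V/r$, apart from a common constant that DRO ignores.

**Corollary 2 (The Wasserstein guarantee).** *Let $\mathcal U=\mathcal U_\rho$ with $0<\rho\le D$, and set $r=\rho/D$. For designs and costs as in Theorem 1, every minimizer $\hat y$ of (3) satisfies*
$$
\Omega(\hat y)\le\Big(1+\min\Big\{\frac D\rho,\ \frac{2D}{D_{\min}}\Big\}\Big)V.
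$$
*Finding $\hat y$ takes $S+1$ expected-cost solves and one standard DRO solve. On a linear instance, the total time is polynomial in $\mathcal N$.*

Under the unit ground metric the factor is at most three. Whenever some design has zero worst-case regret, the procedure finds one.

### 3.2 An example

The usual rules have no such guarantee. Take four equally likely calm states and one reachable storm state, with the unit metric and $\rho=1/2$. For $M>4$, consider six designs:

| Design | Calm states | Storm |
|---|---|---|
| $y_0$ | $M$ | $0$ |
| $y_1$ | $M-1$ | $M-1$ |
| $z_i$, $i=1,\dots,4$ | $0$ in state $i$, otherwise $4M$ | $3M$ |

No calm state can have probability above $3/4$, so no $z_i$ ever beats $y_0$. Hence $\Omega(y_0)=1$ and $\Omega(y_1)=M/2-1$. SAA and total-cost DRO both select $y_1$. So does DRO relative to the hindsight optimum, which is zero in every state. All three have unbounded approximation factors at $D/\rho=2$.

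Reference (2) is $M-1$ in the calm states and $1$ in the storm. It gives $J(y_0)=1$ and $J(y_1)=M/2-1$, and selects $y_0$.

The rule is not always exact. In Sanabria's two-post example it selects the allocation with regret $92.5$, while the optimum is $84$.

## 4 The Approximation Threshold

### 4.1 Why the factor cannot be improved

Corollary 2 uses nothing about transportation, so one might expect network structure to give a better factor. The next theorem rules this out, even on a narrow class.

A *district instance* is a linear instance with the following properties:

- The posts are partitioned into districts, and each district has one unit of divisible capacity to split among its posts.
- The recourse has $a_{ij}=1$ and $\ell_{ij}(t)=t$, and travel times are the same in every state.
- Every state has positive empirical weight.
- The ground metric is the maximum norm on demand vectors.

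*Randomized ETH* states that, for some $c>0$, no randomized algorithm decides 3-SAT on $n$ variables in time $O(2^{cn})$. Throughout, a randomized algorithm must succeed with probability at least $2/3$.

**Theorem 3 (Exact threshold).** *Assume randomized ETH.*

*(i) **Fixed relative radius.** For every rational $\chi>1$ and every $\varepsilon\in(0,1)$ there is $c>0$ such that no randomized algorithm with running time $2^{cm}\mathcal N^{O(1)}$ finds a $(1+\chi-\varepsilon)$-approximation on all district instances with $D/\rho=\chi$.*

*(ii) **Unrestricted radius.** No randomized polynomial-time algorithm finds an $m/(\log_2m)^{11}$-approximation on all district instances with sufficiently large $m$.*

Under this hypothesis, Corollary 2 and part (i) identify $1+D/\rho$ as the best constant factor achievable in polynomial time on linear instances, for every rational $D/\rho>1$. The lower bound applies to algorithms that read the entire model, including convex relaxations and comparator-generation schemes.

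### 4.2 What a screening test can confirm

Sanabria's decision tree compares $\omega$ with a low and a high threshold. When its inexpensive bounds are inconclusive, it turns to a mixed-integer program. Some expensive step is unavoidable, even if the thresholds are far apart.

**Corollary 4 (Screening is hard).** *Assume randomized ETH and fix $\varepsilon\in(0,1)$. For some $c>0$, no randomized algorithm with running time $2^{cm}\mathcal N^{O(1)}$, given a district instance and an SAA design $y$, distinguishes $\omega(y)\le\varepsilon$ from $\omega(y)\ge1$. This holds even under the promise $V\le\varepsilon\,\Pi(y)$.*

The promise ties the statement to the value of solving the regret model. In the first case a solve removes regret worth at most $\varepsilon$ times the premium. In the second it removes at least $1-\varepsilon$ times the premium.

### 4.3 How the hard instances work

Call a CNF formula *sparse of size $n$* if it has at most $n$ variables and $n$ clauses, at most three literals per clause, and at most three occurrences per variable. Both results follow from one reduction.

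**Proposition 5 (A hidden design).** *Let $n$ be large, let $\chi>1$ be rational, and let $q$ be an integer with $4\le q\le2^{n^{1/10}}$. Put*
$$
r=1/\chi,\qquad \theta=3/q,\qquad \eta=\theta/(1-r).
$$
*From a sparse formula of size $n$ with at most one satisfying assignment, a randomized procedure builds a district instance with $\rho=1$, $D=\chi$ and $m=\Theta(qn)$. It also supplies a score $G:\mathcal Y\to[0,1]$ computable in time polynomial in $\mathcal N$ and the length of the design. The procedure takes time $2^{O(n^{19/20})}$ times a polynomial in the length of $\chi$. With probability $1-o(1)$:*

*(a) If the formula is unsatisfiable, then $G(y)\le\theta$ for every design.*

*(b) If it is satisfiable, every design with $G(y)\le\theta$ has $\Omega(y)\ge1+r-\eta$.*

*(c) In both cases, $V\le r+\eta$.*

*(d) If $\theta<r$, every SAA design $y$ has $|\Pi(y)-1|\le\theta$. If the formula is also unsatisfiable, then $\Omega(y)\le r+\eta$.*

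The demanding requirement is (c). Making a good comparator hard to find is insufficient, because conflicting comparators would give every design large regret. One design must capture almost every saving available to any design.

We arrange this by letting states represent local views of an encoded assignment. Each such state offers a cheap ring of transfers, limited by the smallest capacity along the ring. The satisfying assignment, if there is one, specifies a design that fills one ring in every group of nearby states. No design, even a fractional one, earns much on average from the other rings. The adversary can still move mass $r$ to a single ring, so the hidden design has regret about $r$. An optional express lane raises the loss of a design that misses the assignment from about $1$ to about $1+r$, with almost no effect on the hidden design. The quotient tends to $1+\chi$.

## 5 Concluding Remarks

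**1. Compute the cost reference.** On a finite support, reference (2) makes DRO invariant to common costs and gives it a regret guarantee. The existing SAA and DRO models are the only solvers needed.

**2. The radius relative to the support sets the worst-case factor.** The factor is large when $\rho$ is small relative to $D$, and under randomized ETH it cannot be improved in polynomial time. Other structure can help, as the bound involving $D_{\min}$ shows. We do not claim that this second bound is sharp.

**3. An inconclusive screen must be allowed.** Under the same hypothesis, every correct polynomial-time screen leaves some instances unresolved, including instances far from its thresholds.

**4. The lower bounds concern worst cases.** Our instances list more than polynomially many states relative to the number of posts, and algorithms are allowed polynomial time in the full list. The results make no prediction about typical operating records, and they do not determine the threshold for continuous supports.

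## Appendix A: Proofs

### A.1 Theorem 1 and Corollary 2

*Proof of Theorem 1.* (i) Adding $h_s$ to every cost in state $s$ leaves regrets unchanged. By (2), it adds $h_s$ to $A_s$.

(ii) Expanding the definitions gives
$$
r\,(c_y(s)-A_s)=R(y;p^s)-(1-r)R(y;\hat p).
$$
The last term is independent of $s$, and $0\le R(y;p^s)\le\Omega(y)$.

(iii) Let $\hat y$ minimize $J$ and let $p$ attain $J(y)$. Then
$$
J(y)-J^*\le p^\top(c_y-c_{\hat y})\le\Omega(y).
$$
For the upper bound, let $y^*$ minimize $\Omega$ and put $a=c_{y^*}-A$. By (ii), the entries of $a$ lie in an interval of length $V/r$. Hence $J(y^*)\le p^\top a+\sigma V/r$ for every $p\in\mathcal U$, and
$$
R(y;p)=p^\top(c_y-A)-p^\top a+R(y^*;p)\le J(y)-J(y^*)+\frac{\sigma V}{r}+V.
$$
Use $J(y^*)\ge J^*$ and maximize over $p$. ∎

*Proof of Corollary 2.* Moving mass $r$ costs at most $rD=\rho$, so each $p^s$ lies in the ball. Every law in the ball is within total variation $\rho/D_{\min}$ of $\hat p$. Thus $\sigma\le\min\{1,2\rho/D_{\min}\}$, and Theorem 1(iii) gives the factor.

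By LP duality, (3) is equivalent to minimizing $\mu\rho+\hat p^\top v$ over $y\in\mathcal Y$, $\mu\ge0$ and $v$, subject to
$$
v_{s'}+\mu\operatorname{dist}(s',s)\ge c_y(s)-A_s\qquad\text{for all }s,s'.
$$
On a linear instance, one copy of the recourse variables per state makes this an LP. The values in (2) are also LP values, so they have polynomial bit length. ∎

### A.2 Theorem 3 and Corollary 4

**Lemma 6.** *Under randomized ETH, there is $c_0>0$ such that no randomized $O(2^{c_0n})$-time algorithm decides satisfiability of sparse formulas of size $n$ promised to have at most one solution.*

*Proof.* We use two published results.

- If 3-SAT with at most one solution has randomized $O(2^{\varepsilon n})$-time algorithms for all $\varepsilon>0$, then so does 3-SAT (Calabro et al., 2008).
- For every $\varepsilon>0$, a 3-CNF on $n$ variables can be rewritten, in time $2^{\varepsilon n}\operatorname{poly}(n)$, as an equivalent disjunction of at most $2^{\varepsilon n}$ 3-CNFs on the same variables, each with $O_\varepsilon(n)$ clauses (Impagliazzo et al., 2001).

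If the original formula has at most one solution, so does each disjunct. Replace the occurrences of each repeated variable by copies joined in a cycle of implications. This preserves the number of solutions and gives a sparse formula of size $O_\varepsilon(n)$. If the lemma failed, we could decide all the disjuncts in total time $O(2^{3\varepsilon n})$, repeating each call to reduce its error. The first result would then contradict randomized ETH. ∎

*Proof of Theorem 3.* Apply Proposition 5, and suppose an algorithm returns a $\kappa$-approximation $y$ with
$$
\kappa<\frac{1+r-\eta}{r+\eta}.
\tag{4}
$$
If the formula is satisfiable, (b) and (c) give $G(y)>\theta$. Otherwise (a) gives $G(y)\le\theta$. Evaluating $G(y)$ therefore decides the formula. A constant number of repetitions restores success probability $2/3$.

(i) The right side of (4) tends to $1+\chi$ as $q\to\infty$. Fix a constant $q$ for which (4) holds with $\kappa=1+\chi-\varepsilon$. Then $m=O(n)$ and $\mathcal N=2^{o(n)}$. For small enough $c$, the total running time contradicts Lemma 6.

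(ii) Take $q=\chi=2^{\lfloor n^{1/10}\rfloor}$. Then $\eta\le4/q$, so the right side of (4) is at least $(q-3)/5$. Since $m=\Theta(qn)$, we have $m/(\log_2m)^{11}=O(q/n^{1/10})$. Thus (4) holds for large $n$, and a polynomial-time algorithm would decide the formula in time $2^{o(n)}$. ∎

*Proof of Corollary 4.* Take an integer $\chi\ge2/\varepsilon$ and $q=12\chi$, so that $\theta=r/4$ and $\eta\le r/2$. Build the instance and compute an SAA design $y$. If $G(y)>\theta$, the formula is satisfiable by (a). Otherwise, (b) and (d) give
$$
\omega(y)\le\frac{r+\eta}{1-\theta}\le2r\le\varepsilon\quad\text{if it is unsatisfiable},
$$
$$
\omega(y)\ge\frac{1+r-\eta}{1+\theta}\ge1\quad\text{if it is satisfiable}.
$$
By (c) and (d), $V\le\varepsilon\Pi(y)$ in both cases. Since $m=O(n)$, Lemma 6 applies as before. ∎

## Appendix B: The Reduction

We prove Proposition 5. Write $[k]=\{1,\dots,k\}$, and let $\mathbb F$ be the field with $1024$ elements. Let $K$ be the power of $32$ in $[n^{1/4},32n^{1/4})$, and put $b=\lceil n/K^2\rceil$.

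### B.1 Encoding the assignment

**Lemma 7.** *In time $2^{O(K^2)}$ one can find a linear map $\operatorname{Enc}:\mathbb F^K\to\mathbb F^{16K}$ and a linear space $\mathcal C\subset\mathbb F^{16K}$ such that:*

- *$\operatorname{Enc}(w)_i=w_i$ for $i\in[K]$;*
- *every coordinatewise product of one to four words in the image of $\operatorname{Enc}$ lies in $\mathcal C$;*
- *every nonzero word of $\mathcal C$ has at most $8K$ zeros.*

*Proof.* For $K=32^j$, the $j$th field in the tower of Garcia and Stichtenoth (1996) is a function field over $\mathbb F$ with genus less than $K$ and at least $31K$ rational places. Choose one such place $P$ and evaluate functions at $16K$ others.

By Riemann's inequality, the space $\mathcal L(2KP)$ has dimension greater than $K$. Evaluation is injective on it, since a nonzero member has at most $2K$ zeros. Its image therefore projects onto all of $\mathbb F^K$ on some $K$ coordinates. Put these first, and let $\operatorname{Enc}$ be a linear right inverse of that projection. Products of up to four such functions lie in $\mathcal L(8KP)$, whose nonzero members have at most $8K$ zeros.

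This proves existence. To find an example, enumerate all $16K\times K$ matrices, take $\mathcal C$ to be the span of the required products, and check the conditions exhaustively. ∎

We first write the formula as a system on $K$ rows. Split the variables into $K$ blocks of size at most $Kb$, and do the same for the clauses. For each pair $(i,j)$, divide the occurrences of block-$i$ variables in block-$j$ clauses into as few *packets* of size at most $b$ as possible. Each block is involved in at most $3Kb$ occurrences, and hence in at most $4K$ packets.

Row $i$ has $9K$ *slots*, each a vector in $\mathbb F^b$. The first $K$ slots hold the variables of block $i$. Another $4K$ hold their outgoing packets. The last $4K$ hold the incoming packets for clause block $i$. There are two kinds of equations.

- *Row equations* say that each variable satisfies $w^2=w$, each outgoing entry equals its variable, each unused entry is zero, and each clause is satisfied by its incoming entries. They have degree at most three, and there are at most $10Kb$ per row. After padding with zero polynomials, write them as $\Psi_i(w)=0$, where $\Psi_i:\mathbb F^{9K\times b}\to\mathbb F^{10K\times b}$.
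- *Packet equations* say that the outgoing and incoming slots of each packet are equal.

Solutions of this system correspond bijectively to satisfying assignments.

Extend $\Psi_1,\dots,\Psi_K$ to polynomial maps $\Psi_x$, $x\in[16K]$, by applying $\operatorname{Enc}$ to the $K$ values of each coefficient. A $19K\times b$ matrix is *admissible at $x$* if it consists of some $w\in\mathbb F^{9K\times b}$ stacked above $\Psi_x(w)$.

Let $\mathcal W$ be the linear space of arrays $v=(v(x))_{x\in[16K]}$, with $v(x)\in\mathbb F^{19K}$, that satisfy three conditions:

1. For $a\le9K$, the word $(v(x)_a)_x$ is in the image of $\operatorname{Enc}$.
2. For $a>9K$, that word is in $\mathcal C$ and vanishes on $[K]$.
3. If a packet joins slot $a$ of row $i$ to slot $a'$ of row $j$, then $v(i)_a=v(j)_{a'}$.

By Lemma 7, distinct members of $\mathcal W$ differ at half or more of the indices $x$. A *table* is a tuple $U=(U_1,\dots,U_b)\in\mathcal W^b$. Its *row* $U[x]$ is the matrix with columns $U_1(x),\dots,U_b(x)$.

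**Lemma 8.** *If the formula is unsatisfiable, no table has more than $8K$ admissible rows. If it has a unique solution, exactly one table $U^*$ does, and all rows of $U^*$ are admissible.*

*Proof.* Let $w_x$ be the top $9K$ slots of $U[x]$. As a function of $x$, each entry of $\Psi_x(w_x)$ is a sum of products of one to four encoded words, so it lies in $\mathcal C$. If more than $8K$ rows are admissible, this word agrees with the corresponding lower entry of $U[x]$ at more than $8K$ indices, and hence everywhere. Condition 2 then gives $\Psi_i(w_i)=0$ for $i\in[K]$, and condition 3 gives the packet equations. So $w_1,\dots,w_K$ solve the system, and they determine $U$.

Conversely, given a solution, extend each entry by $\operatorname{Enc}$ and define the lower slots by $\Psi_x$. This yields a table with every row admissible. ∎

### B.2 A test that tolerates lists

Draw $\gamma_1,\dots,\gamma_{4b}$ independently and uniformly from $\mathbb F^b$. The probability that some nonzero vector is orthogonal to $2b$ of them is at most $1024^b\,2^{4b}\,1024^{-2b}=2^{-6b}$. We assume from now on that every $2b$ of them span $\mathbb F^b$.

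There are two kinds of *items*. A row item $x\in[16K]$ takes as its value a matrix $u$ admissible at $x$. A column item $j\in[4b]$ takes a value $v\in\mathcal W$. These two values are *consistent* if $u\gamma_j=v(x)$. When $U^*$ exists, the *honest values* are $U^*[x]$ and $\sum_c(\gamma_j)_cU^*_c$. They are consistent for every $x$ and $j$.

Put $\Lambda=\lceil\log_2(32qK)\rceil$. A *test* is a sequence of independent uniform samples: $6\Lambda$ *anchor* rows, $9\Lambda^2$ further rows, and $288K\Lambda^2$ columns. A *view* of a test assigns one value to each distinct sampled item, so that all sampled row–column pairs are consistent. The view is *honest* if all its values are honest. For an unsatisfiable formula, no view is honest.

**Lemma 9.** *Give each item any list of at most $4q$ values. With probability at least $1-1/q$ over the test, every view whose values all come from these lists is honest.*

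*Proof.* Fix the anchors. Let $\alpha$ range over the at most $2^{6\Lambda^2}$ assignments of listed values to them. For each column $j$, let $v_\alpha(j)$ be its first listed value consistent with $\alpha$, or zero if there is none.

Call a listed value of a row *$\alpha$-good* if it is inconsistent with $v_\alpha(j)$ for at most a fraction $1/(32K)$ of all columns. Let $X_\alpha$ be the set of rows with an $\alpha$-good value. These definitions depend on the test only through its anchors. We exclude three events.

*Event 1.* For some sampled column, two distinct values, each listed or honest, agree at all anchors. There are at most $2^{3\Lambda}$ sampled columns and $2^{2\Lambda}$ pairs for each. A fixed pair agrees at the random anchors with probability at most $2^{-6\Lambda}$. The event has probability at most $2^{-\Lambda}$.

*Event 2.* For some $\alpha$, a listed row value that is not $\alpha$-good is consistent with $v_\alpha(j)$ at all sampled columns. Given the anchors, this has probability at most
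$$
2^{6\Lambda^2}\cdot16K\cdot4q\cdot\Big(1-\frac1{32K}\Big)^{288K\Lambda^2}\le2^{2\Lambda-3\Lambda^2}\le2^{-\Lambda}.
$$

*Event 3.* For some $\alpha$ with $|X_\alpha|\le8K$, all further rows lie in $X_\alpha$. Given the anchors, this has probability at most $2^{6\Lambda^2-9\Lambda^2}\le2^{-\Lambda}$.

The total probability is at most $3\cdot2^{-\Lambda}\le1/q$. Suppose none of these events occurs, and take a listed view with anchor values $\alpha$. Since Event 1 fails, its value at each sampled column is $v_\alpha(j)$. Since Event 2 fails, its row values are $\alpha$-good. Since Event 3 fails, $|X_\alpha|>8K$.

Choose an $\alpha$-good value $u_x$ for every $x\in X_\alpha$, using the view's value at sampled rows. There are at most $16K$ rows, and each excludes at most a fraction $1/(32K)$ of the columns. So there is a set $Y$ of at least $2b$ columns with
$$
u_x\gamma_j=v_\alpha(j)(x)\qquad(x\in X_\alpha,\ j\in Y).
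$$
Write the $c$th unit vector of $\mathbb F^b$ as $\sum_{j\in Y}\mu_{cj}\gamma_j$, and set $U_c=\sum_{j\in Y}\mu_{cj}v_\alpha(j)\in\mathcal W$. Then $U[x]=u_x$ for all $x\in X_\alpha$. By Lemma 8, the formula is satisfiable and $U=U^*$.

The view's row values, including its anchors, are therefore honest. Each of its column values agrees with the honest value at all anchors. Since Event 1 fails, the column values are honest too. ∎

### B.3 From lists to capacities

An item $\nu$ has at most $2^{n_\nu}$ values, where $n_\nu=190Kb$ for a row and $n_\nu=3040K^2$ for a column. Give it $2n_\nu$ districts, each with $q$ posts. The total number of these districts is $H=30400K^2b=\Theta(n)$.

For each district $d$ of $\nu$, draw an independent uniformly random function $h_d$ from the values of $\nu$ to the posts of $d$. With probability $1-o(1)$, every item has the following property:

> (P) For any sets $B_d$ of at most $q/2$ posts, one in each district of the item, fewer than $4q$ values $u$ satisfy $h_d(u)\in B_d$ for all those districts.

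Indeed, there are at most $2^{2n_\nu q}$ choices of the sets and $2^{4n_\nu q}$ choices of $4q$ distinct values. A fixed choice violates (P) with probability at most $2^{-8n_\nu q}$. The failure probability for one item is thus at most $2^{-2n_\nu q}$. There are $O(n)$ items and $n_\nu\ge\sqrt n$, so a union bound applies. We assume (P) from now on.

For a view $s$, list the districts of its items as $d_1,\dots,d_L$. Let $i_k$ be the post obtained by applying $h_{d_k}$ to the value of the corresponding item. Define
$$
g_s(y)=\min_{1\le k\le L}y_{i_k}\in[0,1].
$$
Let $T$ be the number of possible tests, which are equally likely.

**Lemma 10.** *For every design $z$, with an empty maximum read as zero,*
$$
\frac1T\sum_{\text{tests }\tau}\max\{g_s(z):s\text{ is a view of }\tau\text{ that is not honest}\}\le\theta.
$$

*Proof.* Let $B_d$ contain the posts of $d$ with $z_i>2/q$. The district has one unit of capacity, so $|B_d|<q/2$. By (P), these sets define a list of fewer than $4q$ values for each item. Every view with $g_s(z)>2/q$ uses only listed values. By Lemma 9, the displayed maximum exceeds $2/q$ for at most a fraction $1/q$ of the tests. Its average is therefore at most $3/q$. ∎

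### B.4 The transportation instance

Add one *gate* district with two posts, called on and off, so that $m=qH+2$. Put
$$
\beta=\frac1{\chi-1},\qquad t_0=1+\beta,\qquad F(y)=\beta r\,y_{\rm on}.
$$
Then $\beta(1-r)=r$ and $(1+\beta)\theta=\eta$. Every travel time and shortage penalty not specified below equals $2t_0$.

*Regions.* Each district has a *home* region at time $t_0$ from its own posts. Each view of each test has *private* regions, one for each of $d_1,\dots,d_L$ and one for the gate. A private region is also at time $t_0$ from the posts of its own district. The private regions of a view have these further lanes:

| From post | To the private region of | Time |
|---|---|---|
| $i_k$, $k<L$ | $d_{k+1}$ | $t_0$ |
| $i_L$ | $d_1$ | $t_0-1$ |
| $i_L$ | the gate | $t_0$ |
| on | $d_1$ | $0$ |

Finally, there is one *remote* region for each test, and one *surge* region with shortage penalty $1$.

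*States.* Each test $\tau$ has a group of states, all with demand $\chi$ in the remote region of $\tau$. Their other nonzero demands are as follows.

- The *base state* has unit demand in every home region.
- The *surge state* has the same demands and one further unit in the surge region.
- The *ring state* of a view is obtained from the base state by moving the demands of $d_1,\dots,d_L$ and the gate to that view's private regions.

The base state has weight $(1-\theta)/T$, and the other states in its group share weight $\theta/T$ equally. In the maximum norm, distinct states are at distance $1$ within a group and at distance $\chi$ across groups. Set $\rho=1$. This is a district instance with $D=\chi$.

Identify each view with its ring state, and put $g_s=0$ for base and surge states. The score is
$$
G(y)=\frac1T\sum_\tau\ \max_{s\text{ in group }\tau}g_s(y).
$$

**Lemma 11.** *With $C_0=(H+1)t_0+2t_0\chi$, every design and state satisfy*
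$$
c_y(s)=C_0+\mathbf 1\{s\text{ is a surge state}\}+\beta r\,y_{\rm on}-g_s(y)-\beta\min\{g_s(y),y_{\rm on}\}.
\tag{5}
$$

*Proof.* A lane of time $2t_0$ is never cheaper than shortage, so we may leave all such lanes unused. This proves (5) for base and surge states.

In a ring state, write $g=g_s(y)$. Let $\phi$ be the flow from $i_L$ to $d_1$, let $\psi$ be the flow from on to $d_1$, and let $u$ be the total shortage in the districts. Relative to serving every district locally, the saving is
$$
\phi+(1+\beta)\psi-(1+\beta)u.
$$
Each district has unit capacity and unit demand, so its exports are at most its imports plus its shortage. A district attaining the minimum in $g$ exports at most $g$. Following the chain from that district to $d_L$, and then through the gate, gives $\phi+\psi\le g+u$. Also $\psi\le y_{\rm on}$, so $\psi\le\min\{g,y_{\rm on}\}+u$. The saving is therefore at most $g+\beta\min\{g,y_{\rm on}\}$.

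To attain this bound, send $g$ along the chain. Return $\min\{g,y_{\rm on}\}$ to $d_1$ through the gate, and return the rest directly. Every district then imports as much as it exports, and serves its remaining demand locally. ∎

### B.5 Proof of Proposition 5

*Size.* Since $\Lambda=O(n^{1/10})$, we have $\log T=O(K\Lambda^2\log n)=O(n^{19/20})$. A view is specified by $O(\Lambda^2Kb+\Lambda^2K^3)=O(n^{19/20})$ bits. The code, the functions $h_d$, and all states and lanes can thus be listed within the stated time. The score is an explicit average of maxima of minima, so it can be evaluated in polynomial time. The spanning property and (P) hold together with probability $1-o(1)$.

*Part (a).* No view is honest, so this is Lemma 10.

*Part (b).* Let $p^*$ move all the mass of each group to its honest ring state. This costs at most $1$, so $p^*\in\mathcal U_\rho$. In every district $d$ other than the gate, let $z^*$ put all capacity at the image under $h_d$ of the honest value. Set $z^*_{\rm on}=1$. By (5),
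$$
(p^*)^\top c_{z^*}=C_0+\beta r-1-\beta=C_0-(1+r),
$$
while every design satisfies $(p^*)^\top c_y\ge C_0-(1+\beta)G(y)$. If $G(y)\le\theta$, the difference is at least $1+r-\eta$.

*Part (c).* If the formula is satisfiable, let $y$ be $z^*$ with the gate capacity moved to off. If it is unsatisfiable, let $y$ be any design with $y_{\rm on}=0$. We show that $\Omega(y)\le r+\eta$.

Fix a comparator $z$, put $\lambda=z_{\rm on}$, and take $p\in\mathcal U_\rho$. In a feasible transport plan from $\hat p$ to $p$, let $x$ be the mass moved across groups. Let $x'$ be the mass moved between distinct states within groups. Then $\chi x+x'\le1$, and in particular $x\le r$. By (5),
$$
p^\top(c_y-c_z)=\sum_sp_s\big(g_s(z)-g_s(y)\big)+\beta\Big(\sum_sp_s\min\{g_s(z),\lambda\}-r\lambda\Big).
$$

In the first sum, honest states contribute at most zero, because $g_s(y)=1$ there. Mass that crossed groups contributes at most $x$. The remaining mass is at most $1/T$ in each group, and contributes at most $\theta$ by Lemma 10. So the first sum is at most $x+\theta$.

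Ring states have total probability at most $\theta+x+x'$ under $p$. The second term is therefore at most
$$
\beta\lambda(\theta+x+x'-r)\le\beta\lambda\big(\theta+1-r-(\chi-1)x\big)=\lambda(\beta\theta+r-x)\le\beta\theta+r-x.
$$
Adding the two bounds gives $r+(1+\beta)\theta=r+\eta$.

*Part (d).* Under $\hat p$, ring states have mass at most $\theta$. Moving the gate capacity to off therefore lowers expected cost by at least $\beta(r-\theta)y_{\rm on}$. If $\theta<r$, every SAA design thus has $y_{\rm on}=0$. For an unsatisfiable formula, the proof of (c) then gives $\Omega(y)\le r+\eta$.

For any design with $y_{\rm on}=0$, (5) puts the nominal cost within $\theta$ of $C_0$. Its largest state cost is $C_0+1$, and the adversary attains this expected cost by moving each group to its surge state. Hence $|\Pi(y)-1|\le\theta$. ∎
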